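# Exact Moments and Sample Sizes for Probabilistic Inference with Short Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partition function estimator of Zhu and Ermon, which averages over copies of a graphical model perturbed by random hard or soft parity factors. For factors of constant expected length, we determine the exponential rate of every moment of order $r\in(1,2]$ of a trial, for every model. The key step is to exchange the parity factors for random single-variable factors at an explicit cost. We obtain the best possible moment exponents for models of a given entropy, and the exact exponent of the number of trials that such models need. For soft factors this number is exponentially smaller than any variance bound can certify. Below a capacity condition, it is asymptotically at most the square root of that figure as the length grows.

## 1. Introduction

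Randomized hashing is a general way to reduce a sum over an exponentially large state space to inference in perturbed models. Zhu & Ermon (2015) add $m$ sparse, possibly softened, XOR factors to a graphical model and average the rescaled partition functions of $M$ independent trials. The estimator is unbiased, and their main quantitative result (their Proposition 6) bounds its variance. When the XORs have constant length, that bound grows at the same exponential rate for all models.

Sharper analyses of hard constraints take the entropy of the model into account (Bogdanov & Guo, 2013; Ermon et al., 2014; Zhao et al., 2016; Meel & Akshay, 2020). For models of linear entropy, they show that logarithmic length gives bounded relative variance. Achlioptas & Theodoropoulos (2017) study constant length for regular parity-check matrices. All of these guarantees rest on the second moment. A variance can be dominated by outcomes too rare to affect the estimate (Chatterjee & Diaconis, 2018), so they leave open how many trials short XORs really need.

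In this paper, we answer this question for Zhu and Ermon's estimator, up to a factor $e^{o(n)}$, where $n$ is the number of variables. Our main result, Proposition 1, replaces the variance bound by a two-sided formula for all moments of order $r\in(1,2]$. It makes no assumption on the model. At $r=2$ it gives the true growth rate of the variance. As $r\downarrow1$ it gives the true number of trials, both for each model and in the worst case over models of a given entropy. In an example based on the original experiments, the original bound asks for about $1.111^m$ trials, and no variance bound can ask for fewer than $1.023^m$. We show that $1.0131^m$ trials suffice and $1.0116^m$ do not. Our results concern constant length and do not replace the bounded-variance guarantees for logarithmic length.

The formula is of replica-symmetric type. Its lower bound uses the interpolation method (Guerra & Toninelli, 2002; Franz & Leone, 2003), which Montanari (2005) applied to parity codes. The closest matching bound that we know of is due to Coja-Oghlan et al. (2018). In our terms, it treats the limit $r\downarrow1$ for the uniform model and XORs of fixed length. Talagrand (2007) studied real moments of mean-field spin glasses. To handle arbitrary models, we choose the interpolation path adaptively, as in Barbier & Macris (2019). We also use Mourrat's (2021) idea of deriving concentration from a second-order optimality condition, which Dominguez & Mourrat (2024) applied to a sparse inference problem.

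## 2. Problem Setup

A model is a weight function $w:\{0,1\}^n\to[0,\infty)$ with partition function $Z=\sum_xw(x)>0$ and distribution $\mu=w/Z$. Its factors are unrestricted. We write $\sigma_i=(-1)^{x_i}$ and $\chi_a=\prod_{i:a_i=1}\sigma_i$.

Logarithms are natural. The Rényi entropy $H_s(\mu)=\frac1{1-s}\ln\sum_x\mu(x)^s$ is nonincreasing in $s$, and $H_\infty$ is the min-entropy. We write $h_s(\delta)$ for the Rényi entropy of a Bernoulli($\delta$) bit and $h(\delta)$ for its Shannon entropy.

### 2.1. Random Projections

Fix $f\in(0,\frac12)$ and $p\in[0,1)$. An XOR factor consists of a row $a$ with i.i.d. Bernoulli($f$) entries and a uniform bit $b$. It equals $1$ if $a\cdot x\equiv b \pmod 2$ and $p$ otherwise. Put
$$\theta=\frac{1-p}{1+p},\qquad \ell=-\frac n2\ln(1-2f).$$
For small $f$, the parameter $\ell$ is asymptotic to the expected length $nf$. After scaling by $2/(1+p)$, the factor is $1+\theta y\chi_a$, where $y=(-1)^b$.

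A trial adds $m$ independent factors. Its rescaled partition function is $ZL$, where
$$L=\sum_x\mu(x)\prod_{t=1}^m\big(1+\theta y_t\chi_{a_t}(x)\big),\qquad \mathbb EL=1,\qquad 0\le L\le2^m .$$
The estimator $\widehat Z$ is the average of $M$ independent copies of $ZL$. In this notation, Proposition 6 of Zhu & Ermon (2015) reads
$$\frac{\operatorname{Var}\widehat Z}{Z^2}\le\frac1M\Big[\big(1+\theta^2(1-2f)\big)^m+(1+\theta^2)^m\sum_x\mu(x)^2-1\Big].\tag{1}$$
As in that result, we take the partition function of each trial to be computed exactly.

By the *short regime* we mean $n\to\infty$ with $m=\lfloor\alpha n\rfloor$ and with $\alpha,\ell>0$ and $p$ fixed. There the right side of (1) has order $(1+\theta^2)^m/M$ for every model.

### 2.2. Random Fields

A *field* of strength $u\in[0,1]$ on variable $i$ is a factor $1+uy\sigma_i$ with a uniform sign $y$. Let $\lambda$ be a finite measure on $[0,1]$, with total mass $|\lambda|$. Give each variable, independently, fields whose strengths form a Poisson process of intensity $\lambda$. Let $L_\lambda$ be the $\mu$-average of the product of all these fields.

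For $r\in(1,2]$, define
$$F(\lambda)=\ln\mathbb EL_\lambda^r,\qquad \varphi(u)=\frac{(1+u)^r+(1-u)^r}2 .$$
Adding one field or one XOR factor multiplies the $r$th moment by an average of values of $\varphi$. These lie between $1$ and $2^{r-1}\le r$. Hence, for every finite measure $\kappa$,
$$0\le F(\lambda+\kappa)-F(\lambda)\le(r-1)n|\kappa| .\tag{2}$$

For the model consisting of a single Bernoulli($\delta$) variable, we write
$$\Psi_r(\lambda,\delta)=\ln\mathbb EL_\lambda^r,\qquad J(\lambda,\delta)=\mathbb E[L_\lambda\ln L_\lambda].$$
We also need the function
$$\xi(u)=\ln 2-h\Big(\frac{1-u}2\Big)=\sum_{j\ge1}\xi_ju^{2j},\qquad \xi_j=\frac1{2j(2j-1)} .$$
It satisfies $\varphi=1+(r-1)\xi+O((r-1)^2)$ uniformly on $[-1,1]$.

### 2.3. Standard Inequalities

We use three published results.

* **Moments of sums** (von Bahr & Esseen, 1965). Independent centered variables satisfy $\mathbb E|\sum X_k|^r\le2\sum\mathbb E|X_k|^r$ for $r\in[1,2]$. Since $\mathbb E|L-1|^r\le\mathbb EL^r+1\le2\mathbb EL^r$, this gives
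$$\mathbb E|\widehat Z/Z-1|^r\le4M^{1-r}\,\mathbb EL^r.\tag{3}$$
* **Tensorization** (Bonami, 1970; Beckner, 1975). If $1\le s\le r$ and a positive linear operator $T$ has norm $N$ from $L^s$ to $L^r$, then $T^{\otimes n}$ has norm $N^n$.
* **Mrs. Gerber's lemma** (Wyner & Ziv, 1973). For fixed $u\in[-1,1]$ and $\delta\in[0,\frac12]$, the quantity $\xi(u(1-2\delta))$ is a concave function of $h(\delta)$.

The last function is nonincreasing, is at most $\ln2-h(\delta)$, and vanishes at $\delta=\frac12$. Its slopes therefore lie in $[-1,0]$.

## 3. Replacing Random Projections with Random Fields

### 3.1. Computing the Moments

Let $\pi$ be a probability measure on $[0,1]$. It should be read as the distribution of the biases of the variables in the perturbed model. Let $\nu_\pi$ be the law of $\theta V_1\cdots V_K$, where $K$ is Poisson($\ell$) and the $V_k$ are independent samples from $\pi$. This describes the strength of the message that an XOR factor sends to one of its variables. Define
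$$[\kappa,\pi]=\iint(\varphi(uv)-1)\,\kappa(du)\,\pi(dv),\qquad g(\pi)=\ln\int\varphi\,d\nu_\pi,$$
$$\kappa_\pi=\ell e^{-g(\pi)}\nu_\pi,\qquad c(\pi)=[\kappa_\pi,\pi]-g(\pi),$$
and
$$B_r(\mu)=\max_\pi\Big\{F\big(\tfrac mn\kappa_\pi\big)-m\,c(\pi)\Big\}.$$
The maximum exists because the objective is weakly continuous in $\pi$. The model enters $B_r$ only through its response to single-variable factors.

**Proposition 1 (main result).** *For every model and all $m\ge1$, $f\in(0,\frac12)$, $p\in[0,1)$ and $r\in(1,2]$,*
$$B_r(\mu)-2(r-1)(1+\ell)\sqrt m\ \le\ \ln\mathbb EL^r\ \le\ B_r(\mu)+C\,(m+n)\,n^{-1/5},$$
*where $C$ depends only on $\ell$ and $r$.*

*Proof.* The proof is given in the Appendix. □

In the short regime the error is $O(n^{4/5})$. By (2), replacing $m/n$ by $\alpha$ in $B_r$ costs only $O(r-1)$, and we do so below without comment.

At $r=2$ we obtain $1+M\operatorname{Var}\widehat Z/Z^2=\exp(B_2(\mu)+O(n^{4/5}))$. This case can also be reached by expanding the square. No such expansion is available for $r<2$, and those are the moments that determine the number of trials.

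**Proposition 2.** *In the short regime, let $(\mu_n)$ be any sequence of models, and put*
$$R^*=\inf_{1<r\le2}\ \limsup_{n\to\infty}\frac{B_r(\mu_n)}{(r-1)n}.$$
*Let $M=\lceil e^{Rn}\rceil$ with $R\ge0$. Then $\mathbb E|\widehat Z/Z-1|$ is exponentially small in $n$ if $R>R^*$, and is not if $R<R^*$.*

*Proof.* The first claim follows from (3) and Proposition 1.

For the second, note that $(\sum z_k-1)_+\ge\sum(z_k-1)_+$ for $z_k\ge0$. Thus
$$\mathbb E|\widehat Z/Z-1|=2\,\mathbb E(\widehat Z/Z-1)_+\ge2\,\mathbb E(L-M)_+\ge\mathbb E[L;\,L>2M].$$
Suppose that the left side is at most $e^{-\varepsilon n}$ for all large $n$. Then, for $r$ close to $1$,
$$\mathbb EL^r\le(2M)^{r-1}+2^{(r-1)m}e^{-\varepsilon n}\le(2M)^{r-1}+1 .$$
Proposition 1 now gives $R^*\le R$. □

### 3.2. Bounds in Terms of Entropy

Fields act on each variable separately, so the worst case over models reduces to a problem in one variable. For $\rho\in(0,\ln2)$, let
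$$\psi_r(\lambda,\rho)=\min_{1\le s\le r}\ \max_{0\le\delta\le1/2}\Big\{\Psi_r(\lambda,\delta)+r\big(1-\tfrac1s\big)\big(h_s(\delta)-\rho\big)\Big\}.$$

**Proposition 3.** *In the short regime, for every $r\in(1,2]$,*
$$\lim_{n\to\infty}\ \sup_{H_r(\mu)\ge\rho n}\ \frac1n\ln\mathbb EL^r=\sup_\pi\big\{\psi_r(\alpha\kappa_\pi,\rho)-\alpha c(\pi)\big\}.$$

*Proof.* Fix $\lambda$. Let $T$ send a weight vector on one bit to its random partition function under fields of intensity $\lambda$. Let $N_s$ be the norm of $T$ from $L^s$ of counting measure to $L^r$. With $z=r(1-1/s)\in[0,r-1]$, we have
$$r\ln N_s=\max_\delta\{\Psi_r(\lambda,\delta)+zh_s(\delta)\}.$$
Now $L_\lambda=T^{\otimes n}\mu$ and $\|\mu\|_s^r=e^{-zH_s(\mu)}$. Tensorization therefore gives
$$F(\lambda)\le n\psi_r(\lambda,\rho)\qquad\text{whenever }H_r(\mu)\ge\rho n.\tag{4}$$
By Proposition 1, it remains to show that (4) is tight up to $o(n)$ for each fixed $\lambda$.

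Fix a block length $k$. For a Hamming sphere $S\subseteq\{0,1\}^k$ centered at $0$, let $ka_S$ be the value of $F(\lambda)$ for the uniform distribution on $S$, and let $k\rho_S=\ln|S|$. The $k$th tensor power of a vector attaining $N_s$ is a nonnegative combination of the indicators of the $k+1$ spheres. By the triangle inequality, some sphere has $\|T^{\otimes k}1_S\|_r\ge N_s^k|S|^{1/s}/(k+1)$. Hence
$$\min_{0\le z\le r-1}\max_S\{a_S+z(\rho_S-\rho)\}\ge\psi_r(\lambda,\rho)-\frac{r\ln(k+1)}k .$$
By the minimax theorem, some mixture of spheres has averages $\bar a,\bar\rho$ for which $\bar a-(r-1)(\rho-\bar\rho)_+$ is at least the right side.

Take a product of $\lfloor n/k\rfloor$ spheres in these proportions, up to rounding, and fix any remaining variables. Its uniform distribution $\mu'$ has $H_r(\mu')=\bar\rho n+O(1)$ and $F(\lambda)=\bar an+O(1)$. Let $\mu$ be the mixture of $\mu'$ and the uniform distribution in which $\mu'$ has weight
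$$\varepsilon=\tfrac12\exp\big(-(1-\tfrac1r)(\rho n-H_r(\mu'))_+\big).$$
Since $\rho<\ln2$, the triangle inequality for $\|\cdot\|_r$ gives $H_r(\mu)\ge\rho n$ for large $n$. Since $\mu\ge\varepsilon\mu'$, this model has
$$F(\lambda)\ge n\big(\bar a-(r-1)(\rho-\bar\rho)_+\big)-O(1).$$
Let $n\to\infty$ and then $k\to\infty$. □

At $r=2$, Proposition 3 gives the best exponent for a bound that, like (1), depends on the model through $\sum_x\mu(x)^2$. Spheres are also essentially extremal in the distance-distribution bounds of Kirshner & Samorodnitsky (2021), which are closely related to this case.

We now let $r\downarrow1$. Choose $\delta\in(0,\frac12)$ with $h(\delta)=\rho$, and define
$$D(\rho)=\max_\pi\Big\{J(\alpha\ell\nu_\pi,\delta)+\alpha\int\xi\,d\nu_\pi-\alpha\ell\iint\xi(uv)\,\nu_\pi(du)\,\pi(dv)\Big\}.\tag{5}$$

**Proposition 4.** *In the short regime, the following hold for every $\rho\in(0,\ln 2)$.*

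*(a) If $R>D(\rho)$, there is $\varepsilon>0$ such that $\mathbb E|\widehat Z/Z-1|\le e^{-\varepsilon n}$ for all large $n$, all $M\ge e^{Rn}$ and all models with $H_\infty(\mu)\ge\rho n$.*

*(b) If $R<D(\rho)$, there are models with $H_\infty(\mu)\ge\rho n$ on which $\widehat Z/Z\to0$ in probability whenever $M\le e^{Rn}$.*

*Proof.* We first record two facts about a single variable.

The first extends Mrs. Gerber's lemma to symmetric channels, as in Chayat & Shamai (1989). Write the product of the fields as $W(1+Y\sigma)$, where $W\ge0$, $\mathbb EW=1$ and $|Y|\le1$. Flipping all signs fixes $W$ and negates $Y$, so
$$J(\lambda,\delta')=\mathbb E[W\ln W]+\mathbb E\big[W\xi(Y(1-2\delta'))\big].$$
Thus $J$ is a concave function of $h(\delta')$ with slopes in $[-1,0]$. In particular, $D$ is 1-Lipschitz in $\rho$.

The second is that, uniformly over $|\lambda|\le\alpha\ell$ and $\delta'$,
$$\Psi_r(\lambda,\delta')\le(r-1)J(\lambda,\delta')+O((r-1)^2).\tag{6}$$
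To see this, use $t^r\le t+(r-1)t\ln t+\frac12(r-1)^2\max(t,t^2)\ln^2t$, together with $L_\lambda\le2^K$, where $K$ is the Poisson number of fields.

(a) Let $-\gamma\in[-1,0]$ be a supporting slope of $J(\lambda,\cdot)$ at entropy $\rho$. In the definition of $\psi_r$, choose $s$ with $r(1-1/s)=\gamma(r-1)$. Since $h_s\le h$, (6) gives
$$\psi_r(\lambda,\rho)\le(r-1)J(\lambda,\delta)+O((r-1)^2).$$
Moreover $\kappa_\pi\le\ell\nu_\pi$. Uniformly in $\pi$, the quantity $-\alpha c(\pi)$ equals $r-1$ times the last two terms of (5), up to $O((r-1)^2)$. By (2), (4) and Proposition 1,
$$\ln\mathbb EL^r\le n\big[(r-1)D(\rho)+O((r-1)^2)\big]+o(n).\tag{7}$$
Fix $r$ close to $1$ and apply (3).

(b) Choose $\rho'=h(\delta')>\rho$ with $\delta'<\frac12$, and rates $R<R'<R''<D(\rho')$. Let $L^\circ$ be the trial value for the model with $n$ independent Bernoulli($\delta'$) variables. Let $\mathbb P^\circ$ be the law of a trial reweighted by $L^\circ$.

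For this model $F(\lambda)=n\Psi_r(\lambda,\delta')$. By (6), it satisfies (7) with $\rho'$ in place of $\rho$. Markov's inequality for $(L^\circ)^{r-1}$ then gives $\mathbb P^\circ[\ln L^\circ>n(D(\rho')+\varepsilon)]\to0$ for every $\varepsilon>0$. Since $\ln L^\circ\le m\ln2$,
$$\mathbb E^\circ\big(\ln L^\circ-nD(\rho')\big)_+=o(n).$$
Next, divide the lower bound of Proposition 1 by $r-1$ and let $r\downarrow1$, with $n$ and $\pi$ fixed. By (2), we may replace $\kappa_\pi$ by $\ell\nu_\pi$ in this limit. We obtain $\mathbb E^\circ\ln L^\circ\ge nD(\rho')-O(\sqrt n)$. Together these estimates give $\mathbb E^\circ|\ln L^\circ-nD(\rho')|=o(n)$. In particular, $\mathbb E[L^\circ;\,L^\circ\le e^{R''n}]\to0$.

Let $\mu$ be this product model conditioned on $\sum_ix_i\ge\delta'n$. The event has probability at least $\frac13$ for large $n$. Hence $H_\infty(\mu)\ge\rho'n-\ln3\ge\rho n$ and $L\le3L^\circ$. It follows that
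$$\mathbb E[L;\,L\le e^{R'n}]\le3\,\mathbb E[L^\circ;\,L^\circ\le e^{R''n}]+e^{(R'-R'')n}\to0.\tag{8}$$
We conclude by truncation, as in Chatterjee & Diaconis (2018). With probability at least $1-Me^{-R'n}$, no trial exceeds $e^{R'n}$. By (8), the trials that do not exceed it contribute $o(1)$ to $\widehat Z/Z$ in expectation. □

### 3.3. Comparison with the Variance

Let
$$V(\rho)=\liminf_{n\to\infty}\ \sup_{H_\infty(\mu)\ge\rho n}\ \frac1n\ln\mathbb EL^2 .$$
Even with the exact variance, Chebyshev's inequality cannot certify fewer than $e^{V(\rho)n-o(n)}$ trials for this class of models. We now compare $V$ with $D$.

**Proposition 5.** *Let $h(\delta)=\rho$ and $\eta=1-2\delta\in(0,1)$. Then*
$$\tfrac12\alpha\theta^2e^{-\ell(1-\eta^2)}\le D(\rho)\le\alpha\xi(\theta)\,e^{-\ell(1-\eta^2-2\alpha\xi(\theta))},\qquad V(\rho)\ge\alpha\ln\big(1+\theta^2e^{-\ell(1-\eta^2)}\big).$$
*If $0<p<1$, then $D(\rho)<V(\rho)$. If $0\le p<1$ and $\alpha\xi(\theta)<\rho$, then as $\ell\to\infty$,*
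$$D(\rho)=\big(\tfrac12+o(1)\big)\alpha\theta^2e^{-\ell(1-\eta^2)}\le\big(\tfrac12+o(1)\big)V(\rho).$$

*Proof.* Consider one Bernoulli($\delta$) variable, and reweight the law of its fields by $L_\lambda$. Each field is then an observation of $\sigma$ that is correct with probability $(1+u)/2$. Let $v$ be the posterior mean of $\sigma$, so that $\mathbb Ev=\eta$, and let $\pi_\lambda$ be the law of $|v|$. Let $I$ be the mutual information between $\sigma$ and the fields. Write $[\kappa,\pi]_1=\iint\xi(uv)\,d\kappa\,d\pi$. Then
$$J(\lambda,\delta)=\int\xi\,d\lambda-I,\qquad \frac d{ds}J(\lambda+s\kappa,\delta)=[\kappa,\pi_{\lambda+s\kappa}]_1 .$$
Posterior means form a martingale as fields are added, and $\xi$ is convex. Integrating along $s\lambda$ therefore gives
$$\int\xi(u\eta)\,\lambda(du)\le J(\lambda,\delta)\le[\lambda,\pi_\lambda]_1.\tag{9}$$
Taking $\pi$ to be the point mass at $\eta$ in (5) proves the lower bound on $D$.

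For the upper bound, put $q_j=\int u^{2j}d\pi$. The function $\int\xi\,d\nu_\pi=\sum_j\xi_j\theta^{2j}e^{-\ell(1-q_j)}$ is strictly convex in $(q_j)$, with derivative $[\ell\nu_\pi,\cdot\,]_1$. The argument of Lemma 4 in the Appendix therefore applies, with this function in place of $g$ and with $J$ in place of $F/n$. It shows that (5) has a maximizer satisfying $\pi=\pi_\lambda$ for $\lambda=\alpha\ell\nu_\pi$. For this maximizer, (9) gives
$$D\le\alpha\sum_j\xi_j\theta^{2j}e^{-\ell(1-q_j)}\le\alpha\xi(\theta)e^{-\ell(1-q_1)}.\tag{10}$$
With $t_j=\ell(1-q_j)$, we also have
$$0\le D=\alpha\sum_j\xi_j\theta^{2j}(1+t_j)e^{-t_j}-I\le\alpha\xi(\theta)-I.$$
Pinsker's inequality gives $q_1-\eta^2=\operatorname{Var}v\le2I\le2\alpha\xi(\theta)$. Substituting in (10) proves the upper bound.

Suppose now that $\alpha\xi(\theta)<\rho$. Since $h(\frac{1-v}2)\le\sqrt{1-v^2}$, we have $1-q_1\ge(\rho-I)^2\ge(\rho-\alpha\xi(\theta))^2$. Hence
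$$I\le\int\xi\,d\lambda\le\alpha\ell\,\xi(\theta)e^{-\ell(1-q_1)}=o(1/\ell).$$
So $q_1=\eta^2+o(1/\ell)$. For $j\ge2$, Taylor's theorem gives $q_j\le q_2\le\eta^4+6\operatorname{Var}v$. The term $j=1$ therefore dominates the sum in (10), which proves the asymptotic formula.

It remains to bound $V$. We use the models of Proposition 4(b). Let $Q=\frac1n\sum_i\sigma_i\sigma_i'$ for two independent samples from $\mu$. Then $\mathbb EL^2=\mathbb E(1+\theta^2e^{-\ell(1-Q)})^m$ and $\mathbb EQ\to(1-2\delta')^2$. Apply Jensen's inequality and let $\delta'\downarrow\delta$ to get the stated bound.

For strictness, condition on the rows. Each empty row contributes to $L$ an independent factor $1+\theta y$. This adds $\ln(1+\theta^2)$ to $\ln\mathbb EL^2$ and $\xi(\theta)$ to $\mathbb E[L\ln L]$. The remaining factor $L'$ has mean one, so $\ln\mathbb EL'^2\ge\mathbb E[L'\ln L']$. A row is empty with probability $(1-f)^n\ge e^{-\ell}$. Averaging over the rows with Jensen's inequality gives
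$$\ln\mathbb EL^2\ge\mathbb E[L\ln L]+me^{-\ell}\big(\ln(1+\theta^2)-\xi(\theta)\big).$$
The last bracket is positive for $0<\theta<1$. By (8), $\mathbb E[L\ln L]\ge R'n-o(n)$, and $R'>0$ can be taken arbitrarily close to $D(\rho)$. □

For example, take $p=\frac12$, $\alpha=\frac15$ and $\ell=4$. These values mirror the Ising marginal experiments of Zhu & Ermon (2015), which used length exactly 4. Consider models with at least half a bit of min-entropy per variable. Then $\theta=\frac13$, $\xi(\theta)\approx0.05663$ and $\eta^2\approx0.6083$. Proposition 5 gives
$$0.01159\le D/\alpha\le0.01295,\qquad V/\alpha\ge0.02292 .$$
For large $n$, therefore, $1.0131^m$ trials suffice for all such models, and $1.0116^m$ trials fail on some. Every variance bound for this class asks for more than $1.023^m$ trials, and (1) asks for order $(10/9)^m$.

### 3.4. Marginal Probabilities

Zhu and Ermon estimate a marginal $P=\mu(x_1=1)$ by $T_M$, the average of the trial marginals weighted by the trial partition functions. They prove that $T_M$ is asymptotically unbiased. We set $T_M=0$ if all the weights vanish.

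**Proposition 6.** *For every model and every $r\in(1,2]$,*
$$\mathbb E|T_M-P|\le2\big(4M^{1-r}\,\mathbb EL^r\big)^{1/r}.$$
*In particular, the error is exponentially small at the sufficient sample sizes of Propositions 2 and 4.*

*Proof.* Let $L'$ be the part of the sum defining $L$ in which $x_1=1$. Then $0\le L'\le L$ and $\mathbb EL'=P$. Denoting sample means by bars, we have $T_M\bar L=\bar L'$ and $0\le T_M\le1$. Hence $|T_M-P|\le|\bar L-1|+|\bar L'-P|$. The proof of (3) applies to both terms. □

## 4. Conclusion

We showed that, on the exponential scale, short random XOR factors affect the moments of any graphical model in the same way as suitably chosen random fields. This turns the variance bound for random projections into an exact formula for all moments of order between one and two. It also identifies the number of trials that the estimator needs, which for soft factors is exponentially smaller in the worst case than the variance suggests.

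## Appendix: Proof of Proposition 1

### A.1. Adding One Factor

For $|u|\le1$ we have $\varphi(u)=\sum_{j\ge0}\beta_ju^{2j}$, where $\beta_j=\binom r{2j}\ge0$. All $\beta_j$ are positive when $r<2$. Also $0\le\varphi'\le2$ on $[0,1]$. Writing $q_j(\kappa)=\int u^{2j}d\kappa$, we have
$$[\kappa,\pi]=\sum_{j\ge1}\beta_jq_j(\kappa)q_j(\pi),\qquad e^{g(\pi)}=\sum_{j\ge0}\beta_j\theta^{2j}e^{-\ell(1-q_j(\pi))}.$$
We extend the bracket bilinearly to signed measures.

Let $\omega_j$ be the terms of the last series, normalized to sum to one. Then $e^{g(\pi')-g(\pi)}=\sum_j\omega_je^{\ell(q_j(\pi')-q_j(\pi))}$ and $\ell\omega_j=\beta_jq_j(\kappa_\pi)$. Jensen's inequality gives
$$g(\pi')\ge[\kappa_\pi,\pi']-c(\pi).\tag{11}$$
Because the exponent for $j=0$ is zero, equality holds exactly when $q_j(\pi')=q_j(\pi)$ for all $j$ with $\beta_j>0$.

Let $L_{t,\lambda}$ be the $\mu$-average of the product of $t$ XOR factors and fields of intensity $\lambda$. Put $F(t,\lambda)=\ln\mathbb EL_{t,\lambda}^r$. Thus $F(m,0)=\ln\mathbb EL^r$ and $F(0,\lambda)=F(\lambda)$, and (2) holds for each $t$. At the state $(t,\lambda)$ we use the following notation.

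* $\widehat{\mathbb E}$ and $\widehat{\operatorname{Var}}$ refer to the law of the added factors, reweighted by $L_{t,\lambda}^r$.
* $\langle\cdot\rangle$ is expectation in the perturbed model. It is defined almost surely under this law.
* $v_i=\langle\sigma_i\rangle$ and $\Gamma_{ik}=\langle\sigma_i\sigma_k\rangle-v_iv_k$. We put $\Delta=n^{-2}\sum_{i,k}\Gamma_{ik}^2$.
* $\hat\pi$ is the empirical distribution of $|v_1|,\dots,|v_n|$, and $\pi_{t,\lambda}=\widehat{\mathbb E}\hat\pi$.

For $2j$ independent samples from the perturbed model, let $Q_j=\frac1n\sum_i\sigma_i^1\cdots\sigma_i^{2j}$. Then $\langle Q_j\rangle=q_j(\hat\pi)$. For a fresh row $a$,
$$\mathbb E_a\langle\chi_a\rangle^{2j}=\big\langle(1-2f)^{n(1-Q_j)/2}\big\rangle=\big\langle e^{-\ell(1-Q_j)}\big\rangle .$$
A fresh XOR factor multiplies $L_{t,\lambda}$ by $1+\theta y\langle\chi_a\rangle$. Therefore
$$e^{F(t+1,\lambda)-F(t,\lambda)}=\widehat{\mathbb E}\,\mathbb E_a\varphi(\theta\langle\chi_a\rangle)=1+\sum_{j\ge1}\beta_j\theta^{2j}\,\widehat{\mathbb E}\big\langle e^{-\ell(1-Q_j)}\big\rangle.\tag{12}$$
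By Jensen's inequality,
$$0\le g(\pi_{t,\lambda})\le F(t+1,\lambda)-F(t,\lambda)\le\ln\varphi(\theta)\le r-1.\tag{13}$$

The next lemma shows that the curvature of $F$ controls both the fluctuations of $\hat\pi$ and the correlations in the perturbed model.

**Lemma 1.** *For a finite measure $\kappa\ge0$, the map $s\mapsto F(t,\lambda+s\kappa)$ is smooth on $[0,\infty)$. With all quantities evaluated at the state $(t,\lambda+s\kappa)$,*
$$\frac{dF}{ds}=n\,[\kappa,\pi_{t,\lambda+s\kappa}],\qquad \frac{d^2F}{ds^2}\ge n^2\Big(\widehat{\operatorname{Var}}\,[\kappa,\hat\pi]+\frac{r-1}8\,q_1(\kappa)^2\,\widehat{\mathbb E}\Delta\Big).$$

*Proof.* Increasing $s$ adds a Poisson number of fields at uniformly random variables. Each field multiplies the moment by at most $2$, so the Poisson series can be differentiated term by term. The same holds jointly for finitely many directions $\kappa$. This gives the first formula, and also
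$$\frac{(e^F)''}{e^F}=\widehat{\mathbb E}\sum_{i,k}\iint\Big(\mathbb E_{y,y'}X^r-\varphi(uv_i)-\varphi(u'v_k)+1\Big)\kappa(du)\,\kappa(du'),$$
where $X=\langle(1+uy\sigma_i)(1+u'y'\sigma_k)\rangle$.

We have $X=X_0+uu'yy'\Gamma_{ik}$ with $X_0=(1+uyv_i)(1+u'y'v_k)$. Both $X$ and $X_0$ lie in $[0,4]$, where the second derivative of $x^r$ is at least $(r-1)/4$. Hence
$$\mathbb E_{y,y'}X^r\ge\varphi(uv_i)\varphi(u'v_k)+r\,\Gamma_{ik}A_i(u)A_k(u')+\frac{r-1}8\,(uu')^2\,\Gamma_{ik}^2,$$
where $A_i(u)=\mathbb E_y[uy(1+uyv_i)^{r-1}]$. The middle term is nonnegative after integrating and summing, since $\Gamma$ is a covariance matrix. Thus
$$\frac{(e^F)''}{e^F}\ge n^2\,\widehat{\mathbb E}\Big([\kappa,\hat\pi]^2+\frac{r-1}8\,q_1(\kappa)^2\Delta\Big).$$
Subtracting $(F')^2$ completes the proof. □

### A.2. The Lower Bound

Fix $\pi$, and let $\kappa=\kappa_\pi$ and $k=\lceil\sqrt m\rceil$. For $\tau\in[0,m]$, put
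$$\lambda_\tau=\frac{m-\tau}n\,\kappa,\qquad \Phi(\tau)=\frac1k\int_\tau^{\tau+k}F(\lfloor s\rfloor,\lambda_\tau)\,ds .$$
The function $\Phi$ is continuous and piecewise smooth. Each bracket $[\kappa,\pi']$ lies in $[0,(r-1)\ell]$. For noninteger $\tau$, (13), Lemma 1 and (11) give
$$k\,\Phi'(\tau)\ge\sum_{t=\lfloor\tau\rfloor}^{\lfloor\tau\rfloor+k-1}g(\pi_{t,\lambda_\tau})-\sum_{t=\lfloor\tau\rfloor}^{\lfloor\tau\rfloor+k}[\kappa,\pi_{t,\lambda_\tau}]\ge-k\,c(\pi)-(r-1)\ell .$$
By (13), $\Phi(0)\ge F(0,\frac mn\kappa)$ and $\Phi(m)\le F(m,0)+(r-1)k$. Integrating, we obtain
$$F(m,0)\ge F\big(0,\tfrac mn\kappa\big)-m\,c(\pi)-(r-1)(k+\ell m/k).$$
Maximizing over $\pi$ proves the lower bound.

### A.3. The Upper Bound

Let $U=\lceil n^{1/5}\rceil$ and $\mathcal U=\{1/U,2/U,\dots,1\}$. Write $\mathbf e_u$ for the unit point mass at $u$. We first bound the loss in the lower estimate of (13).

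**Lemma 2.** *At every state $(t,\lambda)$,*
$$F(t+1,\lambda)-F(t,\lambda)\le g(\pi_{t,\lambda})+\ell^2\Big((\widehat{\mathbb E}\Delta)^{1/2}+\Big(\sum_{u\in\mathcal U}\widehat{\operatorname{Var}}\,[\mathbf e_u,\hat\pi]\Big)^{1/2}+\frac2U\Big).$$

*Proof.* Write $\pi=\pi_{t,\lambda}$. The second derivative of $e^{-\ell(1-x)}$ is at most $\ell^2$ for $x\le1$. So the right side of (12) is at most
$$e^{g(\pi)}+\frac{\ell^2}2\,\widehat{\mathbb E}\sum_{j\ge1}\beta_j\big\langle(Q_j-q_j(\pi))^2\big\rangle .$$
We split the sum into two parts. The first is
$$\sum_j\beta_j\big(\langle Q_j^2\rangle-\langle Q_j\rangle^2\big)=\frac1{n^2}\sum_{i,k}\big(\varphi(\langle\sigma_i\sigma_k\rangle)-\varphi(v_iv_k)\big)\le2\sqrt\Delta .$$
For the second, let $d(u)=[\mathbf e_u,\hat\pi-\pi]$. This function is 2-Lipschitz, so
$$\sum_j\beta_j\big(\langle Q_j\rangle-q_j(\pi)\big)^2=\int d(u)\,(\hat\pi-\pi)(du)\le2\sup_u|d(u)|\le2\Big(\sum_{u\in\mathcal U}d(u)^2\Big)^{1/2}+\frac4U .$$
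Take expectations and apply Jensen's inequality. Finally, $\ln(e^{g}+x)\le g+x$ for $g,x\ge0$. □

The error in Lemma 2 need not be small at every state. We therefore move to a nearby state where it is. For $z\in[0,\infty)^{\mathcal U}$, let $\lambda^z=\lambda+\sum_uz_u\mathbf e_u$, and define
$$\overline F(t,\lambda)=\max_z\Big\{F(t,\lambda^z)-nU^2\sum_uz_u^2\Big\}.$$
By (2), the maximum exists and
$$F\le\overline F\le F+\frac n{4U}.\tag{14}$$

**Lemma 3.** *For all $t\ge0$ and $\lambda$, there is a probability measure $\pi$ such that*
$$\overline F(t+1,\lambda)\le\overline F\big(t,\lambda+\tfrac1n\kappa_\pi\big)-c(\pi)+C'n^{-1/5},$$
*where $C'$ depends only on $\ell$ and $r$.*

*Proof.* Let $z$ attain $\overline F(t+1,\lambda)$. In each coordinate $z_u$, the second derivative of the penalized objective at $z$ is nonpositive. This is clear if $z_u>0$. If $z_u=0$, the first derivative is nonnegative by Lemma 1, so it must vanish, and the same conclusion follows. By Lemma 1, at the state $(t+1,\lambda^z)$ we therefore have
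$$\widehat{\operatorname{Var}}\,[\mathbf e_u,\hat\pi]\le\frac{2U^2}n\quad(u\in\mathcal U),\qquad \widehat{\mathbb E}\Delta\le\frac{16U^2}{(r-1)n},\tag{15}$$
where the second bound uses $u=1$.

We transfer these bounds to the state $(t,\lambda^z)$. The last XOR row is empty with probability at least $e^{-\ell}$. In that case it leaves the perturbed distribution unchanged, and it multiplies the $r$th power of the partition function by $\varphi(\theta)$ on average. By (13), the normalizing constant grows by at most $\varphi(\theta)$. So every nonnegative function $G$ of the perturbed distribution satisfies
$$\widehat{\mathbb E}_{t+1}G\ge e^{-\ell}\,\widehat{\mathbb E}_tG .$$
A variance is the smallest mean squared deviation from a constant. Hence (15) holds at $(t,\lambda^z)$ with an extra factor $e^\ell$.

Let $\pi=\pi_{t,\lambda^z}$. Since $\sqrt{U^3/n}$ and $1/U$ are both $O(n^{-1/5})$, Lemma 2 gives
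$$F(t+1,\lambda^z)\le F(t,\lambda^z)+g(\pi)+C'n^{-1/5}.$$
By Lemma 1, $F$ is convex in the direction $\kappa_\pi$, so
$$F\big(t,\lambda^z+\tfrac1n\kappa_\pi\big)\ge F(t,\lambda^z)+[\kappa_\pi,\pi].$$
Combine the two inequalities and subtract the penalty $nU^2\sum_uz_u^2$. The same $z$ is feasible in the definition of $\overline F(t,\lambda+\frac1n\kappa_\pi)$, which proves the claim. □

Repeated use of Lemma 3 may select a different $\pi$ at each step. The last lemma shows that a single choice does at least as well.

**Lemma 4.** *Over probability measures $\Xi$ on the set of all $\pi$, the maximum of*
$$F\Big(0,\frac mn\int\kappa_\pi\,d\Xi\Big)-m\int c(\pi)\,d\Xi$$
*equals $B_r(\mu)$.*

*Proof.* By weak compactness and continuity, a maximizer $\Xi$ exists. Let $\lambda=\frac mn\int\kappa_\pi\,d\Xi$ and $\pi^*=\pi_{0,\lambda}$. By Lemma 1, the derivative of the objective along the segment from $\Xi$ to the point mass at $\pi^*$ is
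$$m\int\big(g(\pi^*)-[\kappa_\pi,\pi^*]+c(\pi)\big)\,d\Xi .$$
This derivative is nonpositive, while the integrand is nonnegative by (11). So equality holds in (11) for $\Xi$-almost every $\pi$.

If $r<2$, such a $\pi$ has the same even moments as $\pi^*$, and so equals $\pi^*$. Thus $\Xi$ is the point mass at $\pi^*=\pi_{0,\lambda}$.

If $r=2$, equality gives $q_1(\pi)=q_1(\pi^*)$. In this case $\mathbb EL_\lambda^2=\mathbb E\exp(q_1(\lambda)\sum_i\sigma_i\sigma_i')$ for two independent samples from $\mu$. The objective then depends on each $\pi$ only through $q_1(\pi)$, so the point mass at $\pi^*$ is again a maximizer. □

To finish, apply Lemma 3 a total of $m$ times, starting from $(m,0)$. This produces measures $\pi_1,\dots,\pi_m$. Using (14) at both ends,
$$F(m,0)\le F\Big(0,\frac1n\sum_{t=1}^m\kappa_{\pi_t}\Big)-\sum_{t=1}^mc(\pi_t)+C'mn^{-1/5}+\frac n{4U}.$$
By Lemma 4, applied to the uniform distribution on $\pi_1,\dots,\pi_m$, the first two terms together are at most $B_r(\mu)$. This proves the upper bound in Proposition 1. □
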